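# A Square-Root Law for Thompson Sampling in Network Utility Maximization with Unknown Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the regret guarantee of ONUM-DT, the algorithm of Verma and Hanawal for network utility maximization with unknown threshold utilities, can be improved. The algorithm locates the thresholds by binary search and then runs Combinatorial Thompson Sampling over a knapsack. Its known bound has a term that is exponential in the number $k$ of agents served by the optimal allocation, and it says nothing at shorter horizons. For horizons $T$ ranging from polynomial in $k$ to $k^{\Theta(k)}$, we show that the worst-case regret per round after the search is $\min\{\sqrt k,\ k/\log T\}$ up to powers of $\log k$. It is $\Theta(k\log k/\log T)$ once $\log T\ge k^{2/3}$. The lower bound needs only two threshold values and shows that the exponential term is necessary. The upper bound needs no assumption on reward gaps. On networks with $d$ links, the corresponding rate for Thompson Sampling is $\min\{\sqrt{dk},\ dk/\log T\}$.

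## I. Introduction

In Network Utility Maximization (NUM) [2], an operator divides a resource among $K$ agents to make their total utility as large as possible. Verma and Hanawal [1] introduced an online version in which agent $i$ earns a random reward of mean $\mu_i$ whenever its share reaches a threshold $\theta_i$. An operator who knew these parameters would solve

$$\max_{x\in\mathbb R_+^K}\ \sum_{i=1}^K\mu_i\mathbf 1\{x_i\ge\theta_i\}\qquad\text{subject to}\qquad\sum_{i=1}^Kx_i\le C .$$

For unknown parameters and unequal thresholds, they proposed ONUM-DT. It first searches for the thresholds and then applies Combinatorial Thompson Sampling (CTS) [3] to the resulting knapsack problem.

Their bound for the second phase [1, Theorem 3] is logarithmic in the horizon $T$. However, it has an additive term containing the factor $(4/\eta^2+1)^k$. Here $k$ is the size of the optimal set, and $\eta$ is less than the smallest gap divided by $2(k^2+2)$. For large $k$, the bound is therefore vacuous at every horizon $T\le k^k$.

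Existing results do not say what happens at these horizons. With equal thresholds the feasible sets form a matroid, and CTS has no exponential term [3]. With two disjoint paths, CTS can lose a constant fraction of $k$ per round for exponentially many rounds [4]. A knapsack differs from both. It need not be a matroid, but whenever two disjoint sets of at least two arms fit, some mixture of them fits as well.

We show that the behavior on a knapsack is intermediate. Our contributions are the following.

- In Section III, we construct instances with two threshold values on which ONUM-DT, with probability at least $3/4$, serves no optimal agent from the end of its search to the horizon. One instance loses order $\sqrt{k/\log k}$ per round for $e^{\sqrt{k\log k}}$ rounds. Another loses at least $1$ per round for $k^{\Omega(k)}$ rounds.
- In Section IV, we prove that no instance is substantially worse. At polynomial horizons, the loss per round after the search is already $O(\sqrt k\log^{5/2}k)$. The two bounds differ by a factor $O(\log^3k)$, and only by a constant factor when $\log T\ge k^{2/3}$.
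- In Section V, we prove matching bounds, up to logarithms, for CTS on networks with $d$ links. The rate $\sqrt{dk}$ connects the single link to the linear loss found in [4].

The lower bounds concern this algorithm, not all policies. Replacing its second phase by CombUCB1 gives regret $O(K\sqrt{T\log T}+K^2)$ in that phase [9].

### A. Related Work

The threshold model appeared first with losses [10] and then with rewards [1]. The extended treatment [11] also uses CTS for the reward problem. Recent allocation models have known success curves [12] or random thresholds from a parametric family [13].

Thompson Sampling is asymptotically optimal for multiple plays [8]. For general action sets, the bounds for CTS with Beta priors [3], [5] have exponential terms. Wang and Chen [3] showed that such a term is needed for a nonlinear reward. Gaussian variants are analyzed in [6], [7], and a Bayesian guarantee under a budget appears in [14].

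The closest work is by Zhang and Combes [4]. They prove exponential lower bounds for linear rewards on two disjoint paths, also under forced exploration. We take from [3], [4] the idea of an optimal set whose posterior is pessimistic and which is never tried. The new difficulty is that a knapsack allows the optimal arms to be tried one at a time. To our knowledge, neither an exponential lower bound nor a nontrivial frequentist guarantee at polynomial horizons was known for CTS with Beta priors on general knapsacks.

Our upper bound uses several known techniques. Counting rounds through the probability of an optimistic sample goes back to [15], and [3] applies it to several arms at once. Rounding a vertex of a packing program is classical [16]. Union bounds over dual prices are used in online and stochastic packing [17], [18].

## II. Problem Setting

There are $K$ arms (agents) and a capacity $C$. Arm $i$ has a threshold $\theta_i\in(0,C]$ and a mean $\mu_i\in[0,1]$. In round $t$ the learner chooses $x_t\in\mathbb R_+^K$ with $\sum_ix_{t,i}\le C$. It observes a Bernoulli$(\mu_i)$ reward from arm $i$ if $x_{t,i}\ge\theta_i$, and zero otherwise. As in the analysis of [1], rewards are independent across arms and rounds.

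For a vector $v$, write $v(A)=\sum_{i\in A}v_i$. A set $A$ is *feasible* if $\theta(A)\le C$, and $A^\star$ denotes a feasible set maximizing $\mu(A)$. The *loss* of round $t$ is

$$\mu(A^\star)-\sum_i\mu_i\mathbf 1\{x_{t,i}\ge\theta_i\}\ \ge0 .$$

The regret $\mathcal R_T$ is the total loss of the first $T$ rounds.

Throughout, $k$ exceeds a sufficiently large absolute constant, which we do not optimize. All implied constants are absolute, and $o(1)$ is uniform as $k\to\infty$. If $Z$ is a sum of independent $[0,1]$-valued variables, we use the Chernoff bounds

$$\mathbb P\{Z\le\mathbb EZ/2\}\le e^{-\mathbb EZ/8},\qquad\mathbb P\{Z\ge r\}\le(e\,\mathbb EZ/r)^r .\tag{1}$$

### A. Algorithm ONUM-DT

The inputs are $\delta,\epsilon\in(0,1)$ and $\gamma\in(0,C)$. Put

$$J=\lceil\log_2(C/\gamma)\rceil,\qquad W=\left\lceil\frac{\log\big(K\log_2\lceil1+C/\gamma\rceil/\delta\big)}{\log(1/(1-\epsilon))}\right\rceil .$$

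In each round, an arm with $s$ recorded ones and $f$ recorded zeros draws an independent sample $\tilde\mu_{t,i}\sim\mathrm{Beta}(1+s,1+f)$.

**Search phase.** Each arm performs $J$ steps of binary search on $[0,C]$. During a step, its *request* is the midpoint of its interval.

- If a one is observed, the step ends, the upper endpoint moves to the midpoint, and the observations of the step are recorded.
- If $W$ zeros are observed first, the step ends, the lower endpoint moves to the midpoint, and the zeros are discarded.

After $J$ steps the arm is *finished*. From then on it requests its upper endpoint $\hat\theta_i$, and all its observations are recorded.

The *ratio* of an arm is its sample divided by its request. An arm receives its request if it is served, and nothing otherwise.

- An unfinished arm is served if its request and those of the unfinished arms of larger ratio total at most $C$.
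- A finished arm is served if its request, those of all unfinished arms, and those of the finished arms of larger ratio total at most $C$.

These are the events $B_i(t)$ and $G_i(t)$ of [1]. That paper uses one symbol for the request and for the amount granted. We evaluate the events on requests, which keeps the ratios defined and the allocation feasible. Some unfinished arm is served in every round, so the search lasts at most $KWJ$ rounds. Beyond this fact, only Lemma 5 uses the serving rule.

**Allocation phase.** Once all arms are finished, the algorithm runs CTS. It chooses a set $A_t$ maximizing $\tilde\mu_t(A)$ subject to $\hat\theta(A)\le C$. It gives $\hat\theta_i$ to each $i\in A_t$ and records the rewards. Let $\mathcal R^a_T$ be the part of $\mathcal R_T$ incurred in this phase.

**Definition 1.** An instance with inputs $(\epsilon,\gamma)$ is *$k$-admissible* if $\min_i\mu_i\ge\epsilon$ and some optimal set satisfies $|A^\star|\le k$ and $\theta(A^\star)+K\gamma\le C$. The *worst-case loss rate* $\Lambda(K,k,T)$ is the supremum of $\mathbb E[\mathcal R^a_T]/T$ over $k$-admissible instances with $K$ arms, for $\delta=1/T$.

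These conditions on $\epsilon$ and $\gamma$, and the tuning of $\delta$, follow [1].

### B. Reward Stacks

We generate the rewards in advance. Each arm has a *stack* of independent Bernoulli$(\mu_i)$ entries, and uses the next entry whenever it receives at least $\theta_i$. Let $s_{i,n}$ be the sum of the first $n$ entries, and put

$$\pi_{i,n}=\mathrm{Beta}(1+s_{i,n},\,1+n-s_{i,n}).$$

The search is *correct* if no step with a request of at least $\theta_i$ ends with $W$ zeros. The steps of an arm depend only on its own stack. Hence correctness and $\hat\theta$ are functions of the stacks. If $\min_i\mu_i\ge\epsilon$, the search is incorrect with probability at most $KJ(1-\epsilon)^W\le2\delta$.

When the search is correct, every upper endpoint is at least $\theta_i$, and $\hat\theta_i\in[\theta_i,\theta_i+\gamma]$. Moreover, the recorded observations of each arm always form a prefix of its stack. Given the stacks and the past, the samples of a round are then independent with laws $\pi_{i,n_i}$, where $n_i$ is the recorded count.

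The next lemma bounds the probability of an optimistic sample simultaneously over all counts. Both our lower and upper bounds use it. Its proof is in the Appendix.

**Lemma 1.** The stack of arm $i$ determines a number $V_i\in[1,k^4]\cup\{\infty\}$ such that

$$\pi_{i,n}([y,1])\ge\frac{1-y}{V_i}\qquad\text{for all }n\ge0\text{ and }0\le y\le\mu_i-\frac1k .$$

Moreover, $\mathbb P\{V_i=\infty\}\le k^{-2}$ and $\mathbb E[V_i\mathbf 1\{V_i<\infty\}]\le\log^4k$.

## III. Two Thresholds: The Lower Bound

Let $2k\log^6k\le K\le k^2$ and $1/k\le\rho\le1/8$. The instance $P_\rho$ has capacity $C=k(2k+1)+\tfrac12$ and two kinds of arms.

| Kind | Number | Threshold | Mean |
|---|---|---|---|
| heavy | $k$ | $2k+1$ | $1$ |
| light | $M=K-k$ | $k$ | $\tfrac12-\rho$ |

The inputs are $\epsilon=1/4$ and $\gamma=1/(2K)$. A heavy arm is worth slightly more than two light arms. However, $j\ge1$ heavy arms displace $2j+1$ light arms, and the extra light arm acts as a fixed cost of trying any heavy arm.

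**Lemma 2.** The instance $P_\rho$ has the following properties.

1. A set of light arms is feasible exactly when it has at most $2k+1$ members. A feasible set with $j\ge1$ heavy arms has at most $2(k-j)$ light arms.
2. The heavy arms form the unique optimal set, and the instance is $k$-admissible. Every other feasible set loses at least $2\rho$. A feasible set without heavy arms loses at least $k\rho$.
3. After a correct search, $\theta$ and $\hat\theta$ have the same feasible sets.

*Proof.* The thresholds are integers, so $A$ is feasible exactly when $\theta(A)\le k(2k+1)$. With $j\ge1$ heavy arms, the number of light arms is at most $(2k+1)(k-j)/k<2(k-j)+1$. This proves part 1.

Such a set has mean reward at most $k-2\rho(k-j)$. A set without heavy arms has mean reward at most $(2k+1)(\frac12-\rho)\le k-k\rho$. The heavy arms leave exactly $\frac12=K\gamma$ unused. This proves part 2.

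Part 3 follows from $\theta(A)\le\hat\theta(A)\le\theta(A)+\frac12$. ∎

Define the *excess* of the heavy arms in round $t$ by

$$E_t=\sum_{i\text{ heavy}}(\tilde\mu_{t,i}-1+4\rho)^+ .$$

**Lemma 3.** Suppose that $2k+1$ light arms have samples of at least $\frac12-2\rho$. For every feasible set $A$ containing a heavy arm, there is a feasible set $A'$ of light arms with $\tilde\mu_t(A')-\tilde\mu_t(A)\ge\frac14-E_t$.

*Proof.* Let $A$ contain $j\ge1$ heavy arms. By Lemma 2, at least $2j+1$ of the given light arms lie outside $A$. Replace the heavy arms by $2j+1$ of these. The new set has at most $2k+1$ light arms, so it is feasible. The sampled value increases by at least

$$(2j+1)(\tfrac12-2\rho)-j(1-4\rho)-E_t=\tfrac12-2\rho-E_t\ge\tfrac14-E_t .\qquad∎$$

### A. Analysis of ONUM-DT on $P_\rho$

We first show that enough light arms keep drawing high samples, however they have been played. Put $p_0=1/(20\log^4k)$.

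**Lemma 4.** Consider $M\ge k\log^6k$ light arms, and let $T\le k^k$.

1. With probability $1-o(1)$, at least $M/2$ of them satisfy $\pi_{i,n}([\frac12-2\rho,1])\ge p_0$ for all $n$.
2. If $n_0\rho^2=o(1)$, then with probability $1-o(1)$ at least $M/2$ of them satisfy $\pi_{i,n}([\frac12,1])\ge p_0$ for all $n\le n_0$.
3. If at least $M/3$ independent events each have probability at least $p_0$, then at least $2k+1$ of them occur, except with probability at most $T^{-2}$.

*Proof.* Lemma 1 and Markov's inequality give $V_i\le10\log^4k$ with probability at least $0.9-k^{-2}$. In that case the inequality in part 1 holds, because $\frac12-2\rho\le\mu_i-1/k$.

The same argument gives the inequality in part 2 for a stack of mean $\frac12+\rho$. By Pinsker's inequality, the laws of the first $n_0$ entries under the means $\frac12\pm\rho$ have total variation distance $O(\rho\sqrt{n_0})=o(1)$.

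Thus each of the two properties holds for a given light arm with probability at least $0.8$. The stacks are independent, so Hoeffding's inequality proves parts 1 and 2.

In part 3, the expected number of events is at least $k\log^2k/60$. By (1), the failure probability is at most $\exp(-k\log^2k/480)\le k^{-2k}$. ∎

For the rest of this section, let $k^3\le T\le k^{k/128}$ and $1/T\le\delta\le1/10$. Choose

$$\rho=\begin{cases}\min\left\{\dfrac{e^{-20}}{\sqrt{k\log k}},\ \dfrac1{\log T}\right\}&\text{if }\log T<k^{2/3},\\[2ex]\dfrac{\log k}{128\log T}&\text{if }\log T\ge k^{2/3}.\end{cases}\tag{2}$$

In both cases $1/k\le\rho\le k^{-1/2}$ and $\rho\log T\le\log k$. Since $C/\gamma\le6k^4$, we have $J+1\le6\log k$ and $W=O(\log T)$. Consequently,

$$WJ\rho^2=O(k^{-1/2}\log^2k)=o(1),\qquad KWJ\le T/2 .\tag{3}$$

During its search, ONUM-DT gives leftover resource to finished arms. This could reveal that the heavy arms are good. The next lemma shows that the light arms take all of this resource.

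**Lemma 5.** With probability at least $1-2\delta-o(1)$, the search is correct and serves no finished heavy arm. In that case each heavy arm enters the allocation phase with a posterior $\mathrm{Beta}(1+s,1)$, where $s\le J$.

*Proof.* Condition on stacks for which the search is correct and Lemma 4(2) holds with $n_0=2WJ$. By (3), these stacks have probability at least $1-2\delta-o(1)$.

Call a search round *open* if the requests of the unfinished arms total at most $C$. Finished arms are served only in open rounds. In an open round every unfinished arm is served, including an arm that finishes last. Hence there are at most $WJ$ open rounds, and no arm records more than $2WJ$ observations during the search.

An unfinished light arm requests at least $k/2$. In an open round, at most $2C/k\le4k+3$ light arms are therefore unfinished. So at least $M/3$ finished light arms each have probability at least $p_0$ of a sample of at least $\frac12$. By Lemma 4(3), at least $2k+1$ of them draw such a sample, except with probability $T^{-2}$.

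The ratio of each of these arms is at least $\frac1{2(k+\gamma)}$. This exceeds $\frac1{2k+1}$, which bounds the ratio of every finished heavy arm. Their requests total at least $C-\frac12$, so no finished heavy arm is served. A union bound over the rounds proves the first claim.

Finally, each search step of a heavy arm records either a single one or nothing. ∎

**Theorem 1.** Let $2k\log^6k\le K\le k^2$, $k^3\le T\le k^{k/128}$ and $1/T\le\delta\le1/10$. Choose $\rho$ by (2) and run ONUM-DT on $P_\rho$. With probability at least $3/4$, the search is correct and no optimal arm is served in the allocation phase up to round $T$. In particular,

$$\mathbb E[\mathcal R_T]\ge\mathbb E[\mathcal R_T^a]\ge k\rho T/4 .$$

*Proof.* Condition on the stacks and the search phase, and assume the conclusions of Lemma 4(1) and Lemma 5. Consider an allocation round such that no heavy arm was served in an earlier allocation round.

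By Lemma 4(3), the hypothesis of Lemma 3 fails with probability at most $T^{-2}$. Each heavy sample exceeds $1-4\rho$ with probability at most

$$1-(1-4\rho)^{J+1}\le24\rho\log k .$$

Each heavy arm contributes at most $4\rho$ to $E_t$. Thus $E_t\ge\frac14$ requires at least $1/(16\rho)$ such samples, and (1) gives

$$\mathbb P\{E_t\ge\tfrac14\}\le\big(1100\,k\rho^2\log k\big)^{1/(16\rho)} .$$

In the first case of (2), the base is at most $e^{-32}$, so the bound is at most $e^{-2/\rho}\le T^{-2}$. In the second case, the base is at most $1100\,k^{-1/3}\log^3k\le k^{-1/4}$. The bound is then at most $\exp(-\log k/(64\rho))=T^{-2}$.

By Lemma 2(3) and Lemma 3, this round serves a heavy arm with probability at most $2T^{-2}$. The total failure probability is at most $2\delta+2/T+o(1)\le1/4$.

On the remaining event, (3) leaves at least $T/2$ allocation rounds, and each loses at least $k\rho$. ∎

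**Corollary 1.** There are instances with two threshold values, $k^2$ arms, an optimal set of size $k$, and all gaps at least $2/k$, on which $\mathbb E[\mathcal R^a_T]\ge T/4$ at $T=\lfloor k^{k/128}\rfloor$. On these instances the exponential term of [1, Theorem 3] can be taken to be $k^{(6+o(1))k}$. It cannot be replaced by $k^{o(k)}$.

*Proof.* The first claim follows from Theorem 1 and Lemma 2, since $\rho\ge1/k$. It also holds conditionally on a correct search, because the event in Theorem 1 includes correctness.

In [1, Theorem 3], the choice $\eta=1/(4k^3)$ is allowed and gives the stated exponential term. All other terms there are polynomial in $k$, since $\log T\le k\log k$. ∎

## IV. Arbitrary Thresholds: The Upper Bound

To cover Section V as well, we analyze CTS on a *packing family* with $d\le k$ constraints,

$$\mathcal F=\Big\{A\subseteq[K]:\ \sum_{i\in A}a_i\le b\Big\},\qquad a_1,\dots,a_K,b\in\mathbb R_+^d .$$

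We assume $A^\star\in\mathcal F$ and $|A^\star|\le k$. For ONUM-DT we have $d=1$, $a_i=\hat\theta_i$ and $b=C$. Admissibility ensures $A^\star\in\mathcal F$ after a correct search.

We use the following rounding fact. A vertex of the unit cube cut by $m$ linear constraints has at most $m$ fractional coordinates. If the constraints are upper bounds with nonnegative coefficients, rounding these coordinates down preserves feasibility. If the objective coefficients lie in $[0,1]$, it reduces the objective by at most $m$.

Let $T\ge2K$ and $N=\lceil18K^2\log T\rceil$. The next lemma is proved in the Appendix.

**Lemma 6.** With probability at least $1-1/T$, the stacks satisfy

$$\pi_{i,n}\big(\{x:|x-\mu_i|>1/K\}\big)\le2T^{-4}\qquad\text{for all }i\text{ and }N\le n\le T .$$

### A. Analysis of the Allocation Phase

Call the stacks *good* if the search (when there is one) is correct, the conclusion of Lemma 6 holds, and $V_i<\infty$ for every $i\in A^\star$. The stacks fail to be good with probability at most $2\delta+1/T+1/k$.

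Fix good stacks and put $\Sigma=\sum_{i\in A^\star}V_i$. The probabilities in Lemmas 7 and 8 are conditional on these stacks and on the past.

In an allocation round $t$, let $U$ be the set of arms with fewer than $N$ recorded observations. Define

$$v_t=\max\{\mu(A):A\in\mathcal F,\ A\cap U=\emptyset\},\qquad\Gamma_t=\mu(A^\star)-v_t .$$

The round is *informative* if $A_t\cap U\ne\emptyset$. There are at most $KN$ informative rounds.

The round is *accurate* if $|\tilde\mu_{t,i}-\mu_i|\le1/K$ for all $i\notin U$. This has probability at least $1-T^{-3}\ge\frac12$ and is independent of the samples in $U$. In an accurate round, $|\tilde\mu_t(A)-\mu(A)|\le1$ for every $A$ disjoint from $U$. This has two consequences.

- **(F1)** An accurate round that is not informative loses at most $\Gamma_t+2$.
- **(F2)** An accurate round with $\max_{A\in\mathcal F}\tilde\mu_t(A)>v_t+1$ is informative.

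The next lemma is the source of the square root. At given resource prices, an arm with surplus $g$ shows half of that surplus with probability at least $g/(2V_i)$. A total surplus $D$ spread over $k$ arms therefore yields an expected sampled surplus of at least $D^2/k$, up to logarithms. Once this exceeds the cost of rounding, CTS explores.

**Lemma 7.** If $\Gamma_t\ge d+6+14\sqrt{d\,\Sigma\log k}$, then round $t$ is informative with probability at least $1/4$.

*Proof.* Put $D=3+14\sqrt{d\,\Sigma\log k}$ and $H=A^\star\cap U$. For $\lambda\in\mathbb R^d_+$, let $p_i=\langle\lambda,a_i\rangle$ and

$$G(\lambda)=\sum_{i\in H}(\mu_i-p_i)^+,\qquad\tilde G(\lambda)=\sum_{i\in H}(\tilde\mu_{t,i}-p_i)^+ .$$

We first show that, with probability at least $1/2$,

$$G(\lambda)\ge D\ \Longrightarrow\ \tilde G(\lambda)\ge d+3\qquad\text{for all }\lambda\in\mathbb R_+^d .\tag{4}$$

*Step 1: finitely many prices.* Let $q_i=\min\{1,\lceil kp_i\rceil/k\}$. For $x\in[0,1]$,

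$$0\le(x-p_i)^+-(x-q_i)^+\le1/k .$$

The vector $(q_i)_{i\in H}$ is determined by which of the inequalities $\langle\lambda,a_i\rangle>h/k$ hold, for $i\in H$ and $h=0,\dots,k-1$. There are at most $k^2$ of these affine inequalities in $d$ variables. By Sauer's lemma, at most $(k^2+1)^{d+1}\le k^{5d}$ vectors $q$ occur.

*Step 2: one price vector.* Fix a vector $q$ that arises from some $\lambda$ with $G(\lambda)\ge D$. Put $g_i=(\mu_i-q_i)^+$ and $H'=\{i\in H:g_i\ge2/k\}$. Then $\sum_{i\in H'}g_i\ge D-3$.

For $i\in H'$, apply Lemma 1 with $y=\mu_i-g_i/2$. Since $1-y\ge g_i/2$, the event $\tilde\mu_{t,i}-q_i\ge g_i/2$ has probability at least $g_i/(2V_i)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{i\in H}(\tilde\mu_{t,i}-q_i)^+\ge\sum_{i\in H'}\frac{g_i^2}{4V_i}\ge\frac{(D-3)^2}{4\Sigma}=49\,d\log k .$$

By (1), the sum is smaller than $d+3$ with probability at most $k^{-6d}$. The sum is a lower bound on $\tilde G(\lambda)$ for every $\lambda$ that gives $q$. A union bound over the vectors $q$ proves (4).

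*Step 3: duality.* Suppose that (4) holds and the round is accurate. By independence, this has probability at least $1/4$. Let

$$\Psi(\lambda)=\langle\lambda,b\rangle+\sum_{i\notin U}(\mu_i-p_i)^+ .$$

Every $A\in\mathcal F$ satisfies $\mu(A)\le\langle\lambda,b\rangle+\sum_{i\in A}(\mu_i-p_i)^+$. Hence

$$\Psi(\lambda)\ge v_t,\qquad\Psi(\lambda)+G(\lambda)\ge\mu(A^\star).$$

By linear programming duality, the fractional relaxation of the sampled problem has value

$$\min_{\lambda\ge0}\Big\{\langle\lambda,b\rangle+\sum_{i=1}^K(\tilde\mu_{t,i}-p_i)^+\Big\}\ \ge\ \min_{\lambda\ge0}\big\{\Psi(\lambda)-1+\tilde G(\lambda)\big\}.$$

If $G(\lambda)\ge D$, the expression on the right is at least $v_t+d+2$ by (4). If $G(\lambda)<D$, it is at least $\mu(A^\star)-D-1$, which is again at least $v_t+d+2$.

Rounding down an optimal vertex gives a set in $\mathcal F$ of sampled value at least $v_t+2$. By (F2), the round is informative. ∎

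At very long horizons, rare events also lead to exploration.

**Lemma 8.** Let $j\in\{1,\dots,k\}$. If $\Gamma_t\ge(d+5)k/j$, then round $t$ is informative with probability at least $k^{-5j}/2$.

*Proof.* Let $A_0$ attain $v_t$. Maximize $\sum_i\mu_iz_i$ over $z\in[0,1]^{A_0\cup A^\star}$ subject to

$$\sum_iz_ia_i\le b,\qquad\sum_{i\in U}z_i\le j .$$

The point $(1-j/k)\mathbf 1_{A_0}+(j/k)\mathbf 1_{A^\star}$ is feasible and has value at least $v_t+d+5$. Rounding down an optimal vertex gives a set $A_1\in\mathcal F$ with $\mu(A_1)\ge v_t+4$. It has at most $j$ arms in $U$, and they all belong to $A^\star$.

By Lemma 1, each of these arms has $\tilde\mu_{t,i}\ge\mu_i-1/k$ with probability at least $1/(kV_i)\ge k^{-5}$. (The event is certain if $\mu_i<1/k$.) If all these events occur and the round is accurate, then $\tilde\mu_t(A_1)\ge v_t+2$. Now apply (F2). ∎

**Theorem 2.** Let $k\le K$, $T\ge2K$ and $j\in\{1,\dots,k\}$. On every $k$-admissible instance, ONUM-DT satisfies the following bounds with $d=1$:

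$$\mathbb E[\mathcal R^a_T]\le O\big(T\sqrt{dk}\,\log^{5/2}k+kK^3\log T\big)+2\delta kT,\tag{5}$$

$$\mathbb E[\mathcal R^a_T]\le O\big(Tdk/j+k^{5j+1}K^3\log T\big)+2\delta kT.\tag{6}$$

The search adds at most $kKWJ$ to the regret. Without the term $2\delta kT$, both bounds also hold for CTS on any packing family with $d\le k$ constraints and an optimal set of size at most $k$.

*Proof.* Every round loses at most $k$. Stacks that are not good therefore contribute at most $2\delta kT+k+T$.

Fix good stacks. Suppose that every round with $\Gamma_t\ge\Gamma$ is informative with conditional probability at least $p$. There are at most $KN$ informative rounds, so the expected number of rounds with $\Gamma_t\ge\Gamma$ is at most $KN/p$.

Charge $k$ to each of these rounds, to each informative round, and to each inaccurate round. Applying (F1) to the other rounds gives

$$\mathbb E[\mathcal R_T^a\mid\text{stacks}]\le(\Gamma+2)T+k\,(KN/p+KN+1).$$

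Lemma 8 now gives (6). For (5), use Lemma 7 and average over the stacks. Lemma 1 and Jensen's inequality give $\mathbb E[\sqrt\Sigma\,\mathbf 1\{\text{good}\}]\le\sqrt k\log^2k$, and $d\le\sqrt{dk}$. ∎

Bound (5) cannot be obtained from small exchanges alone. In $P_\rho$, a set of $2k+1$ light arms is not improved by bringing in $j$ heavy arms when $2j+1<1/(2\rho)$. For fixed $\rho$, its loss is nevertheless linear in $k$.

**Corollary 2.** Let $2k\log^6k\le K\le k^2$ and $K^{10}\le T\le k^{k/128}$. If $\log T<k^{2/3}$, then

$$\Omega\left(\min\Big\{\sqrt{\frac k{\log k}},\ \frac k{\log T}\Big\}\right)\le\Lambda(K,k,T)\le O\left(\min\Big\{\sqrt k\,\log^{5/2}k,\ \frac{k\log k}{\log T}\Big\}\right).$$

If $\log T\ge k^{2/3}$, then

$$\Lambda(K,k,T)=\Theta\left(\frac{k\log k}{\log T}\right).$$

*Proof.* The lower bounds are Theorem 1. For the upper bounds, apply Theorem 2 with $\delta=1/T$ and $j=\lfloor\log T/(10\log k)\rfloor$.

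We have $1\le j\le k$ and $j\ge\log T/(20\log k)$. Also $k^{5j}\le T^{1/2}$ and $kK^3\le T^{2/5}$. All additive terms in (5) and (6) are therefore $O(T)$. They are absorbed because both upper rates are at least $1$. ∎

## V. Networks with Several Links

In the general model of [2], there are $d$ links and each arm uses a fixed subset of them. A set of arms is feasible if, on every link, the thresholds of its members using that link fit within the link's capacity. These sets form a packing family.

The search of [1] is defined only for one link. We therefore give the thresholds to the learner and start CTS from uniform priors. Let $\Lambda_d(K,k,T)$ be the supremum of $\mathbb E[\mathcal R_T]/T$ over networks with $d$ links, $K$ arms, and an optimal set of size at most $k$.

**Theorem 3.** Let $1\le d\le k/10^4$, $2k\log^6k\le K\le k^2$ and $K^{10}\le T\le e^{k/320}$. Put $m=\min\{\sqrt{dk},\ dk/\log T\}$. Then

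$$\Omega(m)\le\Lambda_d(K,k,T)\le O(m\log^{5/2}k).$$

*Proof.* The upper bound follows from Theorem 2 as in Corollary 2. For the lower bound, let

$$\rho=\min\Big\{\frac1{100}\sqrt{\frac dk},\ \frac d{320\log T}\Big\}\in\Big[\frac dk,\ \frac18\Big].$$

Give every link the capacity $C$ of $P_\rho$. The $k$ heavy arms use all links, and $K-k-d+1$ light arms use only link 1. Each other link has one *local* arm, which uses only that link and has threshold $C$ and mean $1$.

A feasible set with a heavy arm contains no local arm. A feasible set without heavy arms has mean reward at most

$$(2k+1)(\tfrac12-\rho)+d-1\le k-k\rho .$$

Thus the heavy arms form the optimal set. Let $\tau$ be the first round in which one of them is played.

In a round $t\le\tau$, each local arm has been played $t-1$ times. Its sample is below $1/20$ with probability $20^{-t}$. So a given local arm draws such a sample in some round $t\le\tau$ with probability at most $1/19$. By Markov's inequality, with probability at least $17/19$, at most half of the local arms ever do so. The local samples then total at least $(d-1)/40$ in every round $t\le\tau$.

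In these rounds the heavy samples are uniform. The event $E_t\ge d/40$ requires at least $r=d/(160\rho)\ge2\log T$ of them to exceed $1-4\rho$. By (1), its probability is at most

$$(640\,e\,k\rho^2/d)^r\le e^{-r}\le T^{-2}.$$

By Lemma 4(1) and (3), the hypothesis of Lemma 3 holds in all rounds up to $T$ with probability $1-o(1)$.

Hence, with probability at least $3/4$, the three bounds on local, heavy and light samples hold in every round $t\le\min\{\tau,T\}$. In such a round, take any feasible set containing a heavy arm, apply Lemma 3, and add all local arms. The sampled value increases by at least

$$\tfrac14+\tfrac{d-1}{40}-E_t>0 .$$

It follows that $\tau>T$ on this event, and so $\mathbb E[\mathcal R_T]\ge\frac34k\rho T=\Omega(mT)$. ∎

## VI. Conclusion and Future Extensions

We characterized the worst-case loss of ONUM-DT, up to logarithmic factors, over a range of horizons where its known guarantee is vacuous. The exponential term in that guarantee is necessary as soon as there are two threshold values. Nevertheless, after the search and polynomially many further rounds, the loss per round is only of order $\sqrt k$, up to logarithms. In the worst case it stays at this level until $\log T$ is about $\sqrt k$, and then decreases like $k/\log T$. For CTS on $d$ links, the same law holds with $dk$ in place of $k$.

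Two questions remain open. Our single-link bounds differ by a factor of up to $O(\log^3k)$ when $\log T<k^{2/3}$. Our examples also use arms of mean $1$, and we do not know whether the worst-case loss is smaller when all means are bounded away from $1$.

## Appendix

We drop the arm index. Let $\mathrm{kl}$ be the Bernoulli relative entropy and $\Phi$ the standard normal distribution function. We use the Beta–Binomial identity

$$\pi_n([y,1])=\mathbb P\{\mathrm{Bin}(n+1,y)\le s_n\}\tag{7}$$

and two published inequalities.

**(A)** [20] For integers $0<s<n$ and $0<y<1$,

$$\mathbb P\{\mathrm{Bin}(n,y)\le s\}\ge\Phi\Big(\operatorname{sgn}(s-ny)\sqrt{2n\,\mathrm{kl}(s/n,y)}\Big).$$

**(B)** [19, Theorem 10, with sampling stopped at the first crossing] For a Bernoulli$(\mu)$ stack, $x>1$ and an integer $L\ge2$,

$$\mathbb P\{\exists n\le L:\ s_n/n<\mu,\ n\,\mathrm{kl}(s_n/n,\mu)>x\}\le e\lceil x\log L\rceil e^{-x}.$$

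**Proof of Lemma 1.** If $\mu\le1/k$, take $V=1$. Otherwise put $y_0=\mu-1/k$ and

$$X=\sup_{n\ge1}\ n\,\mathrm{kl}(s_n/n,y_0)\,\mathbf 1\{s_n/n<y_0\}.$$

Let $V=1/\Phi(-\sqrt{2X})$ if $X\le3\log k$, and $V=\infty$ otherwise.

The required inequality is trivial for $y=0$, so let $0<y\le y_0$. Whenever $s_n/n<y$, monotonicity of $\mathrm{kl}$ gives $n\,\mathrm{kl}(s_n/n,y)\le X$. We claim that

$$\mathbb P\{\mathrm{Bin}(n,y)\le s_n\}\ge\Phi(-\sqrt{2X}).$$

For $0<s_n<n$, this follows from (A). For $s_n=n$, the left side is $1$. For $s_n=0<n$, it equals $e^{-n\,\mathrm{kl}(0,y)}\ge e^{-X}\ge\Phi(-\sqrt{2X})$. This proves the claim. Requiring the last trial in (7) to fail now gives $\pi_n([y,1])\ge(1-y)/V$.

It remains to bound the tail of $X$. Hoeffding's inequality gives

$$\mathbb P\{\exists n>k^3:\ s_n/n<y_0\}\le\sum_{n>k^3}e^{-2n/k^2}\le k^{-4}.$$

For $n\le k^3$, use (B) together with $\mathrm{kl}(u,y_0)\le\mathrm{kl}(u,\mu)$ for $u<y_0$. Combining the two ranges,

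$$\mathbb P\{X>x\}=O(e^{-x}\log^2k)\qquad\text{for }1<x\le3\log k .$$

In particular, $\mathbb P\{V=\infty\}\le k^{-2}$. Integration gives

$$\mathbb E\big[e^X\mathbf 1\{X\le3\log k\}\big]\le e+\int_1^{3\log k}e^x\,\mathbb P\{X>x\}\,dx=O(\log^3k).$$

Finally, $1/\Phi(-z)=O\big((1+z)e^{z^2/2}\big)$ for $z\ge0$. A finite $V$ is therefore $O(e^X\sqrt{\log k})$. It follows that a finite $V$ is at most $k^4$, and that $\mathbb E[V\mathbf 1\{V<\infty\}]=O(\log^{7/2}k)\le\log^4k$. ∎

**Proof of Lemma 6.** For $n\ge N$, Hoeffding's inequality gives

$$\mathbb P\{|s_n/n-\mu|>1/(3K)\}\le2e^{-2n/(9K^2)}\le2T^{-4}.$$

A union bound over all arms and all $N\le n\le T$ gives a total of at most $1/T$.

Outside this event, $s_n/(n+1)\le\mu+1/(3K)$ and $(s_n+1)/(n+1)\ge\mu-1/(3K)$. Apply (7) at $y=\mu\pm1/K$ whenever this point lies in $[0,1]$. By Hoeffding's inequality, each of the two posterior tails is at most $e^{-8(n+1)/(9K^2)}\le T^{-4}$. ∎

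## References

[1] A. Verma and M. K. Hanawal, "Stochastic network utility maximization with unknown utilities: Multi-armed bandits approach," *IEEE INFOCOM*, 2020. arXiv:2006.09997.

[2] F. P. Kelly, "Charging and rate control for elastic traffic," *European Transactions on Telecommunications*, vol. 8, no. 1, 1997.

[3] S. Wang and W. Chen, "Thompson sampling for combinatorial semi-bandits," *ICML*, 2018.

[4] R. Zhang and R. Combes, "On the suboptimality of Thompson sampling in high dimensions," *NeurIPS*, 2021.

[5] P. Perrault, E. Boursier, V. Perchet, and M. Valko, "Statistical efficiency of Thompson sampling for combinatorial semi-bandits," *NeurIPS*, 2020.

[6] R. Zhang and R. Combes, "Thompson sampling for combinatorial bandits: Polynomial regret and mismatched sampling paradox," *NeurIPS*, 2024.

[7] Z. Huang, B. Hu, and J. Pan, "Worst-case regret bounds for combinatorial Thompson sampling in sleeping semi-bandits," arXiv:2605.09277, 2026.

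[8] J. Komiyama, J. Honda, and H. Nakagawa, "Optimal regret analysis of Thompson sampling in stochastic multi-armed bandit problem with multiple plays," *ICML*, 2015.

[9] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits," *AISTATS*, 2015.

[10] A. Verma, M. K. Hanawal, A. Rajkumar, and R. Sankaran, "Censored semi-bandits: A framework for resource allocation with censored feedback," *NeurIPS*, 2019.

[11] A. Verma, M. K. Hanawal, A. Rajkumar, and R. Sankaran, "Censored semi-bandits for resource allocation," arXiv:2104.05781, 2021.

[12] F. Bachoc, N. Cesa-Bianchi, T. Cesari, and R. Colomboni, "Online budget allocation with censored semi-bandit feedback," arXiv:2508.05844, 2025.

[13] G. Montanari, C. Fiegel, C. Pla, A. Saha, and V. Perchet, "Learning to allocate resources with censored feedback," arXiv:2602.06565, 2026.

[14] K. Husar and A. Volfovsky, "DARTS: Targeting prognostic covariates in budget-constrained sequential experiments," arXiv:2605.06608, 2026.

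[15] S. Agrawal and N. Goyal, "Analysis of Thompson sampling for the multi-armed bandit problem," *COLT*, 2012.

[16] A. M. Frieze and M. R. B. Clarke, "Approximation algorithms for the m-dimensional 0–1 knapsack problem: Worst-case and probabilistic analyses," *European Journal of Operational Research*, vol. 15, 1984.

[17] S. Agrawal, Z. Wang, and Y. Ye, "A dynamic near-optimal algorithm for online linear programming," *Operations Research*, vol. 62, no. 4, 2014.

[18] Y. Yamaguchi and T. Maehara, "Stochastic packing integer programs with few queries," *SODA*, 2018.

[19] A. Garivier and O. Cappé, "The KL-UCB algorithm for bounded stochastic bandits and beyond," *COLT*, 2011.

[20] A. M. Zubkov and A. A. Serov, "A complete proof of universal inequalities for the distribution function of the binomial law," *Theory of Probability and Its Applications*, vol. 57, no. 3, 2013.
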